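\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Asymptotic Efficiency for Adaptive
Identification with Saturated Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saturating sensor discards information, and a good recursive estimator
should use all that remains. Zhang and Guo proved that their two-step
projected Newton algorithm does so: its covariance attains the
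Cram\'er--Rao bound asymptotically, even for dependent regressors without
persistent excitation. We give a short, self-contained proof of their
theorem. Since the true parameter is interior to the constraint set, each
projection lowers the Lyapunov function by at least a constant times the
size of the correction it makes. One Lyapunov estimate then shows, with no
excitation condition, that the estimation error multiplied by the
conditional information matrix equals the score up to $O(\log n)$ in $L_2$.
Efficiency follows by H\"older's inequality. The proof needs only that the
excitation grow faster than $\log^2 n$, in place of $n^\delta$ with
$\delta>1/2$. It also recovers their results on consistency, asymptotic
normality and moment convergence.
\end{abstract}

\noindent\textbf{Key words.} system identification, saturated observations,
projected Newton algorithm, stochastic Lyapunov function, Cram\'er--Rao bound.

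\smallskip
\noindent\textbf{MSC codes.} 93E12, 62F12, 62L12, 60G42.

\section{Introduction}
\subsection{Background}
Many measuring devices report a signal exactly inside a working range, and
outside it report only the side on which the signal lies. Censored
regression, binary sensing and the noisy ReLU unit all have this form. The
benchmark for identifying such a system is the Cram\'er--Rao (C-R) bound. To
show that an estimator's covariance attains it, asymptotic normality is not
enough, because rare large errors must also be controlled.

Efficiency under quantized observations has been established for several
classes of inputs. Wang and Yin \cite{WY} treated periodic inputs, and You
\cite{You} treated i.i.d.\ inputs with adaptive thresholds. Wang, Zhao and
Zhang \cite{WZZ} analyzed a projected quasi-Newton method under persistent
excitation (PE) and a restriction on the noise density. More recently, Liu,
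Ke, Shao and Zhao \cite{LKSZ} attained the unquantized bound under PE, in a
setting where the encoder sees the exact output.

Feedback can produce regressors that are dependent and not persistently
exciting. For linear models, Lai and Wei \cite{LW} handled such data with a
quadratic Lyapunov function and a determinant estimate. Zhang and Guo
carried this method over to saturated observations in \cite{TSQN}. In
\cite{ZG}, the work closest to ours, they introduced a likelihood-based
two-step algorithm and proved that its covariance attains the C-R bound. We
know of no other proof of that theorem.

The proof in \cite{ZG} first bounds the moments of two Lyapunov functions by
an induction based on Burkholder's inequality. Its longest step then deals
with the projection that keeps the estimates in the prior set. The
correction made at time $k$ is bounded by a quantity of order $\sqrt{k}$, so
projections must be shown to be very unlikely. This takes a decomposition
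into three events, together with high moments of the error, the noise and
the inverse gain matrix. Further estimates compare the noise covariance and
the inverse gain matrix with the Fisher information.

\subsection{Contributions}
We prove the same theorem for the same algorithm, with two simplifications.
First, we never estimate the probability of a projection. The usual
nonexpansiveness inequality throws away a cross term, and that term
dominates the projection correction (Lemma~\ref{lem:proj}). Keeping it puts
the sum of all corrections inside the Lyapunov function. Second, we compare
the error directly with the score at the true parameter
(Lemma~\ref{lem:exp}). The score has mean zero and its covariance is the
Fisher information, so no limiting covariance has to be computed. The
shorter argument also needs weaker hypotheses and gives a rate
(Theorem~\ref{thm:main}).

The geometric inequality behind the first point is a classical way to bound
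the reflection term of a process confined to a convex set; see Tanaka
\cite{Tan}. Without the cross term, Lemma~\ref{lem:proj} is the standard
estimate for a projected Newton step \cite{HAK,ZG}. Approximation by the
score \cite{vdV} and exponential supermartingales \cite{Fre} are also
standard. The two quadratic forms we use, and the passage from them to
moment rates in Theorem~\ref{thm:lp}, come from \cite{ZG}. Our contribution
is to combine these ideas into an expansion that needs no excitation. No
lemma of \cite{ZG} is assumed.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main}
states the algorithm and the theorems. Section~\ref{sec:proofs} proves them,
and Section~\ref{sec:end} concludes. Three lemmas are proved in
Appendix~\ref{app}.

\section{Problem Setup}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Put
$\|X\|_p=(\E\|X\|^p)^{1/p}$, and $\|x\|_A^2=x^\top Ax$ for a positive
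definite matrix $A$. The indicator of an event is $I(\cdot)$. We fix a
filtration $\{\F_k\}$ and abbreviate $\E[\,\cdot\mid\F_k]$ to $\E_k$. Sums
over $k<n$ start at $k=0$. The letters $c,C$ stand for positive nonrandom
constants that do not depend on $k$ or $n$ and may change between
occurrences.

The system is
\begin{equation}
y_{k+1}=\phi_k^\top\theta+v_{k+1},\qquad s_{k+1}=S_k(y_{k+1}),\qquad
S_k(t)=\begin{cases}L_k,&t<l_k,\\ t,&l_k\le t\le u_k,\\ U_k,&t>u_k.\end{cases}
\end{equation}
The regressors $\phi_k\in\mathbb{R}^m$ and the saturated outputs $s_{k+1}$
are observed, and $\theta\in\mathbb{R}^m$ is unknown. We use the standing
assumptions of \cite{ZG}.

\begin{assumption}\label{a1}
Each $\phi_k$ is $\F_k$-measurable and $\|\phi_k\|\le C$. A compact convex
set $\Theta$ is known which contains the closed ball of some radius
$\epsilon>0$ about $\theta$.
\end{assumption}

\begin{assumption}\label{a2}
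The thresholds are known and nonrandom. They satisfy
$L_k\le l_k\le u_k\le U_k$, $L_k<U_k$, $\sup_k l_k<\infty$ and
$\inf_k u_k>-\infty$.
\end{assumption}

\begin{assumption}\label{a3}
Each $s_{k+1}$ is $\F_{k+1}$-measurable. Given $\F_k$, the noise $v_{k+1}$
has law $N(0,\sigma^2)$, with $\sigma>0$ known.
\end{assumption}

\begin{remark}
The filtration may be the one generated by the observations, or a larger one
that also records the noise. The cases $l_k=u_k$, $l_k=-\infty$ and
$u_k=\infty$ are allowed. A tail term that belongs to an infinite threshold
is read as zero.
\end{remark}

\section{Main results}\label{sec:main}
\subsection{Fisher information}
Let $f$ and $F$ be the density and distribution function of $N(0,\sigma^2)$.
If the output has mean $y$ and takes the value $t$, the derivative in $y$ of
the log-likelihood of the observation is
\[
h_k(y,t)=\begin{cases}
-f(l_k-y)/F(l_k-y),&t<l_k,\\
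(t-y)/\sigma^2,&l_k\le t\le u_k,\\
f(u_k-y)/\bigl(1-F(u_k-y)\bigr),&t>u_k.
\end{cases}
\]
Define
\[
\cH_k(\vartheta)=h_k(\phi_k^\top\vartheta,y_{k+1}),\qquad
G_k(y,x)=\int h_k(y,t)f(t-x)\,dt,\qquad
g_k(y,x)=\frac{\partial G_k(y,x)}{\partial x}.
\]
Since $L_k<U_k$ and $y_{k+1}$ has no atoms, $\cH_k(\vartheta)$ is almost
surely a function of $\phi_k^\top\vartheta$ and $s_{k+1}$. Put
$x_k=\phi_k^\top\theta$ and $\lambda_k=\E_k[\cH_k(\theta)^2]$. The score of
the first $n$ observations, their conditional information and their Fisher
information are, respectively,
\[
M_n=\sum_{k<n}\phi_k\cH_k(\theta),\qquad
J_n=\sum_{k<n}\lambda_k\phi_k\phi_k^\top,\qquad
\Delta_n=\E[M_nM_n^\top].
\]
The C-R bound is $\Delta_n^{-1}$. The usual score identities take the
following form; see Appendix~\ref{app} for the proof.

\begin{lemma}\label{lem:fisher}
Under Assumptions \ref{a1}--\ref{a3}, $G_k(x,x)=0$ for all $x$, and
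$\lambda_k=g_k(x_k,x_k)$. Moreover, $M_n$ is a martingale with mean zero,
and $\Delta_n=\E J_n$.
\end{lemma}

\subsection{The two-step adaptive algorithm}
Let $\Pi_A\{z\}$ be the point of $\Theta$ nearest to $z$ in the norm
$\|\cdot\|_A$. We state the algorithm of \cite{ZG} in terms of the inverses
$\bar Q_k=\bar P_k^{-1}$ and $Q_k=P_k^{-1}$ of its gain matrices. The two
forms agree by the Sherman--Morrison formula.

\begin{algo}[Zhang and Guo \cite{ZG}]\label{alg}
Fix $\bar\theta_0,\hat\theta_0\in\Theta$ and positive definite
$\bar Q_0,Q_0$. For $k\ge0$, write $\bar x_k=\phi_k^\top\bar\theta_k$ and
$\hat x_k=\phi_k^\top\hat\theta_k$.

\smallskip\noindent\textbf{Step 1.}
Let $\underline g_k$ and $\overline g_k$ be the minimum and maximum of
$g_k(\bar x_k,\phi_k^\top\vartheta)$ over $\vartheta\in\Theta$. Set
\begin{gather*}
\bar\beta_k=\min\Bigl\{\underline g_k,\,
\frac{1}{1+2\overline g_k\phi_k^\top\bar Q_k^{-1}\phi_k}\Bigr\},\qquad
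\bar Q_{k+1}=\bar Q_k+\bar\beta_k^2\phi_k\phi_k^\top,\\
\bar\theta_{k+1}=\Pi_{\bar Q_{k+1}}\bigl\{\bar\theta_k
+\bar Q_{k+1}^{-1}\phi_k\,\bar\beta_k\cH_k(\bar\theta_k)\bigr\}.
\end{gather*}
\textbf{Step 2.} Set
\begin{gather*}
\beta_k=\frac{G_k(\bar x_k,\bar x_k)-G_k(\bar x_k,\hat x_k)}{\bar x_k-\hat x_k},
\qquad Q_{k+1}=Q_k+\beta_k\phi_k\phi_k^\top,\\
\eta_{k+1}=\cH_k(\bar\theta_k)-G_k(\bar x_k,\hat x_k),\qquad
\hat\theta_{k+1}=\Pi_{Q_{k+1}}\bigl\{\hat\theta_k+Q_{k+1}^{-1}\phi_k\eta_{k+1}\bigr\},
\end{gather*}
where $\beta_k=g_k(\bar x_k,\hat x_k)$ if $\bar x_k=\hat x_k$.
\end{algo}

From now on, $\tilde\theta_n=\hat\theta_n-\theta$ is the error of
Algorithm~\ref{alg}.

\subsection{Convergence analysis}
The next two theorems are those of \cite[Section 3.3]{ZG}. Our proof of
efficiency does not use them, but they follow quickly from the same lemmas.

\begin{theorem}\label{thm:as}
Under Assumptions \ref{a1}--\ref{a3},
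\[
\|\tilde\theta_n\|^2=O\biggl(\frac{\log n}
{\lambda_{\min}\{\sum_{k=1}^n\phi_k\phi_k^\top\}}\biggr)\quad\text{a.s.}
\]
\end{theorem}

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that
$\log^2n=o(\lambda_{\min}\{\sum_{k=0}^n\phi_k\phi_k^\top\})$ a.s., and that
$\Delta_n^{1/2}J_n^{-1}\Delta_n^{1/2}\to I_m$ in probability. Then
$\Delta_n^{1/2}\tilde\theta_n\to N(0,I_m)$ in distribution.
\end{theorem}

\subsection{Efficiency analysis}
Let $\mu_n=\lambda_{\min}\{\E\sum_{k<n}\phi_k\phi_k^\top\}$. Up to a shift of
the index by one, the data condition of \cite[Section 3.4]{ZG} is the
following.

\begin{assumption}\label{a4}
There is $\delta\in(1/2,1]$ with $n^\delta=O(\mu_n)$, and for every $r\ge1$,
\begin{equation}\label{conc}
\|J_n-\Delta_n\|_{2r}=O(\sqrt{\mu_n}).
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:lp}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\mu_n>0$ for large $n$. If
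\eqref{conc} holds for a given $r\ge1$, then
$\E\|\tilde\theta_n\|^{2r}=O(\mu_n^{-r}\log^rn)$. In particular, under
Assumption~\ref{a4}, $\E\|\tilde\theta_n\|^{2r}=O(n^{-r\delta}\log^rn)$ for
every $r\ge1$.
\end{theorem}

The last assertion of the next theorem is the main theorem of \cite{ZG}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold. If $\log^2n=o(\mu_n)$ and
\eqref{conc} holds for $r=2$, then
\[
\bigl\|\Delta_n^{1/2}\Cov(\hat\theta_n)\Delta_n^{1/2}-I_m\bigr\|
+\bigl\|\Delta_n^{1/2}\E\tilde\theta_n\bigr\|
=O\Bigl(\frac{\log n}{\sqrt{\mu_n}}\Bigr).
\]
In particular, under Assumptions \ref{a1}--\ref{a3} and \ref{a4},
\[
\lim_{n\to\infty}\Delta_n^{1/2}\Cov(\hat\theta_n)\Delta_n^{1/2}=I_m.
\]
\end{theorem}

\begin{remark}
For nonrandom regressors $J_n=\Delta_n$, so \eqref{conc} is automatic. The
covariance then attains the C-R bound under the same excitation condition
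that Theorem~\ref{thm:clt} uses for asymptotic normality.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}
Assumptions \ref{a1}--\ref{a3} are in force throughout. Fix a constant $B>0$
such that $l_k\le B$, $u_k\ge-B$ and $|\phi_k^\top\vartheta|\le B$ for all
$k$ and all $\vartheta\in\Theta$. The first lemma collects the elementary
bounds on the model. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:model}
For $x,y\in[-B,B]$, $t\in\mathbb{R}$ and $k\ge0$,
\[
|h_k(y,t)|\le C(1+|t|),\qquad c\le g_k(y,x)\le C.
\]
On this range $h_k$ is Lipschitz in $y$ and $g_k$ is Lipschitz in $(y,x)$,
with constants independent of $k$ and $t$.
\end{lemma}

Introduce the prediction errors and an averaged slope:
\[
\bar e_k=x_k-\bar x_k,\qquad e_k=x_k-\hat x_k,\qquad
\rho_k=(\bar e_k^2+e_k^2)^{1/2},\qquad
\gamma_k=\int_0^1g_k(\bar x_k,\bar x_k+\tau\bar e_k)\,d\tau .
\]
These are $\F_k$-measurable and bounded by a constant. Since
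$G_k(\bar x_k,\bar x_k)=0$,
\begin{equation}\label{innov}
\E_k\cH_k(\bar\theta_k)=G_k(\bar x_k,x_k)=\gamma_k\bar e_k,\qquad
\eta_{k+1}=\cH_k(\bar\theta_k)+\beta_k(e_k-\bar e_k).
\end{equation}
The numbers $\gamma_k$ and $\beta_k$ are averages of $g_k(\bar x_k,\cdot)$
over points within $\rho_k$ of $x_k$, while $\lambda_k=g_k(x_k,x_k)$. Also,
$\gamma_k\ge\underline g_k\ge\bar\beta_k$ by convexity of $\Theta$, and
$\bar Q_k^{-1}\le\bar Q_0^{-1}$. Lemma~\ref{lem:model} therefore gives
\begin{equation}\label{gains}
c\le\bar\beta_k\le\gamma_k\le C,\qquad c\le\beta_k,\lambda_k\le C,\qquad
|\gamma_k-\lambda_k|+|\beta_k-\lambda_k|\le C\rho_k .
\end{equation}

The next lemma is deterministic and applies to both steps of the algorithm.
The term $2\epsilon\|q\|$ is what shortens the proof.

\begin{lemma}\label{lem:proj}
Let $Q$ be positive definite, $b\ge0$, $\phi\in\mathbb{R}^m$,
$\eta\in\mathbb{R}$ and $\vartheta\in\Theta$. Put
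\[
Q_+=Q+b\phi\phi^\top,\qquad z=\vartheta+Q_+^{-1}\phi\eta,\qquad
\vartheta_+=\Pi_{Q_+}\{z\},\qquad q=Q_+(z-\vartheta_+),
\]
and $e=\phi^\top(\theta-\vartheta)$. Then
\begin{align}
Q_+(\vartheta_+-\theta)&=Q(\vartheta-\theta)+\phi(\eta-be)-q,\label{lin}\\
\|\vartheta_+-\theta\|_{Q_+}^2+2\epsilon\|q\|
&\le\|\vartheta-\theta\|_Q^2+be^2-2e\eta+\eta^2\phi^\top Q_+^{-1}\phi.\label{quad}
\end{align}
\end{lemma}

\begin{proof}
Identity \eqref{lin} is a rearrangement of the definition of $q$. Since
$\vartheta_+$ minimizes $\|z-\cdot\|_{Q_+}^2$ on the convex set $\Theta$, we
have $q^\top(w-\vartheta_+)\le0$ for all $w\in\Theta$. Maximizing over $w$ in
the ball of radius $\epsilon$ about $\theta$ gives
$\epsilon\|q\|\le q^\top(\vartheta_+-\theta)$. Hence
\[
\|z-\theta\|_{Q_+}^2
=\|\vartheta_+-\theta\|_{Q_+}^2+2q^\top(\vartheta_+-\theta)+\|z-\vartheta_+\|_{Q_+}^2
\ge\|\vartheta_+-\theta\|_{Q_+}^2+2\epsilon\|q\|.
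\]
Substituting the definition of $z$ shows that $\|z-\theta\|_{Q_+}^2$ equals
the right side of \eqref{quad}.
\end{proof}

Let $q_k$ be the vector $q$ for Step 2 at time $k$, and define
\[
V_n=\|\tilde\theta_n\|_{Q_n}^2,\qquad
W_n=V_n+\sum_{k<n}\bigl(\rho_k^2+\|q_k\|\bigr).
\]
Since $\beta_k\ge c$,
\begin{equation}\label{Vlow}
\|\tilde\theta_n\|^2+\sum_{k<n}(\phi_k^\top\tilde\theta_n)^2\le CV_n .
\end{equation}
Adding the inequalities \eqref{quad} for the two steps leads to the only
Lyapunov estimate we need. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lyap}
We have $W_n=O(\log n)$ a.s., and $\|W_n\|_r=O(\log n)$ for every $r\ge1$.
\end{lemma}

The difference between $J_n\tilde\theta_n$ and the score is controlled by
$W_n$.

\begin{lemma}\label{lem:exp}
We have $\|J_n\tilde\theta_n-M_n\|_2=O(\log n)$.
\end{lemma}

\begin{proof}
Let $\zeta_{k+1}=\cH_k(\bar\theta_k)-\cH_k(\theta)-\gamma_k\bar e_k$. Then
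$\E_k\zeta_{k+1}=0$ by \eqref{innov} and Lemma~\ref{lem:fisher}, and
$|\zeta_{k+1}|\le C\rho_k$ by Lemma~\ref{lem:model}. By \eqref{lin} and
\eqref{innov},
\[
Q_{k+1}\tilde\theta_{k+1}-Q_k\tilde\theta_k
=\phi_k\bigl[\cH_k(\theta)+\zeta_{k+1}+(\gamma_k-\beta_k)\bar e_k\bigr]-q_k .
\]
Sum over $k<n$ and use
$Q_n=Q_0+J_n+\sum_{k<n}(\beta_k-\lambda_k)\phi_k\phi_k^\top$ to get
\begin{align*}
J_n\tilde\theta_n-M_n={}&\sum_{k<n}\phi_k\zeta_{k+1}
+Q_0(\tilde\theta_0-\tilde\theta_n)-\sum_{k<n}q_k\\
&+\sum_{k<n}\phi_k\bigl[(\gamma_k-\beta_k)\bar e_k
-(\beta_k-\lambda_k)\phi_k^\top\tilde\theta_n\bigr].
\end{align*}
By orthogonality of martingale differences, the first sum has second moment
at most $C\,\E W_n$. By \eqref{gains}, the bracket in the last sum is at most
$C\rho_k^2+C(\phi_k^\top\tilde\theta_n)^2$ in absolute value. So, by
\eqref{Vlow} and the boundedness of $\Theta$, the last three terms have total
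norm at most $C(1+W_n)$. Lemma~\ref{lem:lyap} with $r=2$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:as}]
Since $\phi_n$ is bounded, \eqref{Vlow} gives
$\sum_{k=1}^n(\phi_k^\top\tilde\theta_n)^2\le CV_n$. By
Lemma~\ref{lem:lyap}, this is $O(\log n)$ a.s.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}]
Put $A_n=\Delta_n^{-1/2}J_n\Delta_n^{-1/2}$ and
$\nu_n=\lambda_{\min}\{\Delta_n\}$. Then $A_n\to I_m$ in probability, and
\[
\|A_n\|\nu_n\ge\lambda_{\min}\{J_n\}
\ge c\,\lambda_{\min}\Bigl\{\sum_{k=0}^n\phi_k\phi_k^\top\Bigr\}-C .
\]
As $\nu_n$ is nonrandom, it follows that $\log^2n=o(\nu_n)$. By
Lemma~\ref{lem:exp},
$A_n\Delta_n^{1/2}\tilde\theta_n-\Delta_n^{-1/2}M_n\to0$ in $L_2$. It remains
to show that $\Delta_n^{-1/2}M_n\to N(0,I_m)$ in distribution.

For a unit vector $a$, let $\xi_{nk}=a^\top\Delta_n^{-1/2}\phi_k\cH_k(\theta)$.
Since $\E_k[\cH_k(\theta)^4]\le C\lambda_k$, we have, in probability,
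\[
\sum_{k<n}\E_k\xi_{nk}^2=a^\top A_na\to1,\qquad
\sum_{k<n}\E_k\xi_{nk}^4\le C\nu_n^{-1}a^\top A_na\to0 .
\]
The row sums of a martingale difference array with these two properties
converge in distribution to $N(0,1)$ \cite[Corollary 3.1]{HH}. The
Cram\'er--Wold device completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lp}]
By \eqref{gains}, $\Delta_n\ge c\mu_nI_m$ and $J_n\le CQ_n$. Since
$\tilde\theta_n$ is bounded,
\[
c\mu_n\|\tilde\theta_n\|^2\le\tilde\theta_n^\top\Delta_n\tilde\theta_n
\le CV_n+C\|J_n-\Delta_n\|\,\|\tilde\theta_n\| .
\]
Young's inequality gives
$\mu_n\|\tilde\theta_n\|^2\le CV_n+C\|J_n-\Delta_n\|^2/\mu_n$. The right side
is $O(\log n)$ in $L_r$, by Lemma~\ref{lem:lyap} and \eqref{conc}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Write
\[
\Delta_n^{1/2}\tilde\theta_n=\Delta_n^{-1/2}M_n+\omega_n,\qquad
\omega_n=\Delta_n^{-1/2}\bigl[(J_n\tilde\theta_n-M_n)
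-(J_n-\Delta_n)\tilde\theta_n\bigr].
\]
By Lemma~\ref{lem:exp}, H\"older's inequality, and \eqref{conc} and
Theorem~\ref{thm:lp} with $r=2$,
\[
\|\omega_n\|_2\le\frac{C}{\sqrt{\mu_n}}
\bigl(\log n+\|J_n-\Delta_n\|_4\|\tilde\theta_n\|_4\bigr)
=O\Bigl(\frac{\log n}{\sqrt{\mu_n}}\Bigr)=o(1).
\]
The vector $\Delta_n^{-1/2}M_n$ has mean zero and covariance exactly $I_m$.
Hence $\|\Delta_n^{1/2}\E\tilde\theta_n\|\le\|\omega_n\|_2$ and, by the
Cauchy--Schwarz inequality,
\[
\bigl\|\Delta_n^{1/2}\Cov(\hat\theta_n)\Delta_n^{1/2}-I_m\bigr\|
\le2\|\omega_n\|_2+\|\omega_n\|_2^2 .
\]
Finally, Assumption~\ref{a4} implies both $\log^2n=o(\mu_n)$ and
\eqref{conc} for $r=2$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
The efficiency theorem of Zhang and Guo follows from one Lyapunov estimate
and one summation of the error recursion. Excitation enters only at the end,
when the remainder is normalized and $J_n$ is replaced by its mean. Since the
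algorithm is unchanged, we refer to \cite[Section 5]{ZG} for simulations. We
have not determined whether the condition $\log^2n=o(\mu_n)$ can be relaxed
towards the order $\log n$ that governs consistency.

\appendix
\section{Proofs of the lemmas}\label{app}

\begin{proof}[\bf Proof of Lemma \ref{lem:fisher}]
Let $T\sim N(x,\sigma^2)$ and $Z=(T-x)/\sigma^2$. Integrating
$f'(t)=-tf(t)/\sigma^2$ over each tail shows that
$h_k(x,T)=\E[Z\mid S_k(T)]$. Thus $G_k(x,x)=\E Z=0$. Differentiation under
the integral gives
\[
g_k(x,x)=\E[h_k(x,T)Z]=\E[h_k(x,T)^2].
\]
Taking $x=x_k$, we get $\E_k\cH_k(\theta)=0$ and $\lambda_k=g_k(x_k,x_k)$.
Orthogonality of martingale differences then gives $\Delta_n=\E J_n$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:model}]
Let $R(z)=f(z)/F(z)+z/\sigma^2$ and $v\sim N(0,\sigma^2)$. Integration by
parts gives $\E[v\mid v<z]=-\sigma^2f(z)/F(z)$ and
$\E[v^2\mid v<z]=\sigma^2-\sigma^2zf(z)/F(z)$. Therefore
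\[
R(z)=\frac{\E[z-v\mid v<z]}{\sigma^2}>0,\qquad
R'(z)=\frac1{\sigma^2}-\frac{f(z)}{F(z)}R(z)=\frac{\Var(v\mid v<z)}{\sigma^4}.
\]
This yields the classical bounds $0<R'<\sigma^{-2}$ (cf.\ \cite{Sam}), so $R$
is positive, increasing and Lipschitz.

Let $[t]_k$ be the point of $[l_k,u_k]$ nearest to $t$. The definition of
$h_k$ can be rewritten as
\[
h_k(y,t)=\frac{[t]_k-y}{\sigma^2}-R(l_k-y)I(t<l_k)+R(y-u_k)I(t>u_k).
\]
Put $t=x+v$, take expectations and differentiate in $x$. We obtain the
formula, also found in \cite{ZG},
\begin{equation}\label{gform}
g_k(y,x)=\frac{F(u_k-x)-F(l_k-x)}{\sigma^2}
+R(l_k-y)f(l_k-x)+R(y-u_k)f(u_k-x).
\end{equation}
In both formulas the arguments of $R$ are at most $2B$, so its values lie in
$(0,R(2B)]$. Since $f$ and $F$ are bounded and Lipschitz, all the upper
bounds and Lipschitz bounds follow.

The three terms of \eqref{gform} are nonnegative. If $l_k\ge-2B$, the second
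is at least $R(-3B)f(3B)$. Otherwise $[l_k,u_k]$ contains $[-2B,-B]$, and the
first is at least $Bf(3B)/\sigma^2$. This proves the lower bound.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:lyap}]
Let $n\ge2$ and $d_k=\phi_k^\top(\bar Q_{k+1}^{-1}+Q_{k+1}^{-1})\phi_k\le C$.
As in \cite{LW},
\[
\beta_k\phi_k^\top Q_{k+1}^{-1}\phi_k=1-\frac{\det Q_k}{\det Q_{k+1}}
\le\log\frac{\det Q_{k+1}}{\det Q_k},
\]
and the same holds for $\bar\beta_k^2$ and $\bar Q_k$. By \eqref{gains}, the
gains are bounded below and both determinants at time $n$ are at most $Cn^m$.
Hence
\begin{equation}\label{logdet}
\sum_{k<n}d_k\le C\log n .
\end{equation}

Put $\bar V_k=\|\bar\theta_k-\theta\|_{\bar Q_k}^2$ and
$\bar\eta_{k+1}=\bar\beta_k\cH_k(\bar\theta_k)$. For the two steps,
\eqref{quad} gives
\begin{align*}
\bar V_{k+1}-\bar V_k&\le\bar X_{k+1}:=\bar\beta_k^2\bar e_k^2
-2\bar e_k\bar\eta_{k+1}+\bar\eta_{k+1}^2\phi_k^\top\bar Q_{k+1}^{-1}\phi_k,\\
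V_{k+1}-V_k+2\epsilon\|q_k\|&\le X_{k+1}:=\beta_ke_k^2
-2e_k\eta_{k+1}+\eta_{k+1}^2\phi_k^\top Q_{k+1}^{-1}\phi_k .
\end{align*}
By Lemma~\ref{lem:model}, $|\bar\eta_{k+1}|+|\eta_{k+1}|\le C(1+|v_{k+1}|)$.
Using \eqref{innov}, \eqref{gains} and Young's inequality, we find
\begin{align*}
\E_k\bar X_{k+1}&\le-\bar\beta_k(2\gamma_k-\bar\beta_k)\bar e_k^2+Cd_k
\le-c\bar e_k^2+Cd_k,\\
\E_kX_{k+1}&\le-\beta_ke_k^2-2(\gamma_k-\beta_k)e_k\bar e_k+Cd_k
\le-ce_k^2+C\bar e_k^2+Cd_k .
\end{align*}
So we can fix a large $K$ and a small $\kappa>0$ such that
$Y_{k+1}=K\bar X_{k+1}+X_{k+1}+\kappa\rho_k^2$ satisfies
\[
\E_kY_{k+1}\le-\kappa\rho_k^2+Cd_k,\qquad
|Y_{k+1}|\le C(\rho_k+d_k)(1+v_{k+1}^2).
\]
Summing the two one-step inequalities with weights $K$ and $1$ gives
\begin{equation}\label{tele}
cW_n\le C+\sum_{k<n}Y_{k+1}.
\end{equation}

Since $\rho_k$ and $d_k$ are bounded and $v_{k+1}$ is conditionally Gaussian,
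$\E_k[Y_{k+1}^2\exp(\alpha|Y_{k+1}|)]\le C(\rho_k^2+d_k)$ uniformly over all
sufficiently small $\alpha>0$. Now use $\exp(z)\le1+z+z^2\exp|z|$. For a
fixed, sufficiently small $\alpha$ and a constant $C_1$,
\[
\E_k\exp(\alpha Y_{k+1})
\le1-\alpha\kappa\rho_k^2+C\alpha d_k+C\alpha^2(\rho_k^2+d_k)
\le\exp(C_1d_k).
\]
Successive conditioning yields
$\E\exp\bigl(\sum_{k<n}(\alpha Y_{k+1}-C_1d_k)\bigr)\le1$. With
\eqref{logdet} and \eqref{tele}, this gives $\E\exp(cW_n)\le n^C$. By
Markov's inequality,
\[
\mathbb{P}(cW_n>C\log n+z)\le\exp(-z),\qquad z\ge0 .
\]
Integrating this tail bound proves $\|W_n\|_r=O(\log n)$. Taking $z=2\log n$
and applying the Borel--Cantelli lemma proves the almost sure bound.
\end{proof}

\end{document}
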